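\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epl}{\eps_{\mathrm{plain}}}
\newcommand{\ereg}{\eps_{\mathrm{reg}}}
\newcommand{\Tbar}{\bar T}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\ac}{\alpha_{\mathrm c}}
\newcommand{\NSGD}{\textsf{Noisy-SGD}}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

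\begin{document}

\title{The Privacy Plateau of Noisy Stochastic Gradient Descent:\\
Sharp Bounds for All Batch Sizes and Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When noisy stochastic gradient descent is run on smooth convex losses over a bounded domain, the R\'enyi privacy loss of its last iterate reaches a plateau. Altschuler and Talwar bounded this plateau by $O(\alpha\eps_0)$, where $\alpha$ is the R\'enyi order and $\eps_0$ is the privacy level of the associated exponential mechanism. They matched this bound for constant $\alpha$ and $\eps_0\gtrsim1$. We show that elsewhere the plateau is much lower: apart from the cost of one step, it is $O(\eps_0\log(1+\alpha\min\{1,\eps_0\}))$. The gain is quadratic in $\eps_0$ when privacy is strong, and exponential in $\alpha$ when the order is large.

Our full bound covers every number of iterations, batch size and noise level, including the orders at which subsampling ceases to help. It is tight up to constants if a data-independent regularization schedule is allowed, and up to at most a logarithm of the order if not. The proof follows a test function backward in time and tracks the Lipschitz constant of its logarithm.
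\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The standard way to fit a model with differential privacy is \NSGD: sample a batch, take a gradient step, add Gaussian noise, and project~\cite{BST14,Abadi16}. Often only the last iterate is published. Altschuler and Talwar~\cite{AT22} discovered that its privacy loss is then bounded uniformly in the number of iterations $T$. For $n$ smooth, convex, $L$-Lipschitz losses on a domain of diameter $D$, with stepsize $\eta$ and noise level $\sigma$, they proved $(\alpha,\eps)$-R\'enyi differential privacy (RDP) for
\begin{equation}\label{eq:AT}
\eps\lesssim\frac{\alpha L^2}{n^2\sigma^2}\min\{T,\lceil\Tbar\rceil\},
\qquad \Tbar:=\frac{Dn}{L\eta},
\end{equation}
provided that $\sigma$ is not too small and $\alpha$ is not too large. When $T\geq\Tbar\geq1$, this bound is of order $\alpha\eps_0$, where
\[
\eps_0:=\frac{LD}{n\eta\sigma^2}.
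\]

There is reason to suspect that $\alpha\eps_0$ is too large. The diffusion that \NSGD{} discretizes has stationary density proportional to $\exp(-\frac{2}{n\eta\sigma^2}\sum_i f_i)$. This is an exponential mechanism with pure privacy $O(\eps_0)$~\cite{MT07}, so its RDP is $O(\min\{\alpha\eps_0^2,\eps_0\})$~\cite{BS16}. Of course, \NSGD{} takes finitely many steps of positive length on random batches, and its output can be far from this distribution.

\begin{question}\label{q:height}
How high is the privacy plateau of \NSGD, and when is it reached?
\end{question}

\begin{question}\label{q:range}
What is the privacy loss at the noise levels and orders that \eqref{eq:AT} excludes?
\end{question}

\subsection{Previous approaches and limitations}

\paragraph*{Upper bounds that are linear in $\alpha\eps_0$.}
The proof of \eqref{eq:AT} treats the two runs as being at distance $D$ at some late time. It then spends the remaining noise on closing that distance. Later work refines this strategy. Bok, Su and Altschuler~\cite{BSA24} carry it out in $f$-DP with better constants. Chien and Li~\cite{CL25} and Bravo, Flores-Mella and Guzm\'an~\cite{BFG25} weaken the assumptions on the losses. For smooth convex losses, these analyses leave the plateau at order $\alpha\eps_0$. Bounds based on contraction of the hockey-stick divergence~\cite{AD23} need no convexity, but their contraction gap is exponentially small in $D^2/(\eta\sigma)^2$.

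\paragraph*{Lower bounds that assume weak privacy.}
The matching lower bound in~\cite[Theorem 4.1]{AT22} fixes $\alpha$ to be a constant. It also imposes an upper bound on the noise that is equivalent to $\eps_0\gtrsim1$. So it does not address the case in which the plateau is small. Nor does it address the large orders that are needed for $(\eps,\delta)$-DP with small $\delta$.

\subsection{Contributions}\label{ssec:cont}

Let $\cK\subset\R^d$ be closed and convex, with diameter at most $D$. Starting from $\omega_0\in\cK$, consider
\[
\omega_t=\Pi_\cK\Big[\omega_{t-1}-\eta\Big(\frac1b\sum_{i\in B_t}\nabla f_i(\omega_{t-1})+\nabla r_t(\omega_{t-1})+\cN(0,\sigma^2I_d)\Big)\Big],\qquad t=1,\dots,T.
\]
The batches $B_t$ are independent uniform $b$-subsets of $[n]$, and $\|\nabla f_i\|\leq L$ on $\cK$. We distinguish two models.
\begin{itemize}
\item In the \emph{plain} model, $r_t=0$, the losses are convex and $M$-smooth on $\R^d$, and $\eta\leq2/M$. This is the setting of \eqref{eq:AT}.
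\item In the \emph{regularized} model, the $r_t$ are any data-independent functions such that every $f_i+r_t$ is convex and $(2/\eta)$-smooth on $\R^d$. A weight decay schedule is an example.
\end{itemize}
Let $\epl(\alpha)\leq\ereg(\alpha)$ be the worst-case RDP of $\omega_T$ at order $\alpha$ in the two models. The worst case is over dimensions, domains, initializations, regularizers, and datasets that differ in one loss. Put
\[
\Tmix:=\frac{D^2}{\eta^2\sigma^2},\qquad
T_*:=\min\{T,\Tbar,\Tmix\},\qquad
\ac:=1+\frac{b^2\sigma^2}{2L^2}\log\frac nb .
\]
Throughout, $\gamma\in(0,1/2]$ is arbitrary but fixed. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend on $\gamma$ alone.

\begin{theorem}[Main result: the privacy loss of \NSGD]\label{thm:main}
Let $\alpha>1$. Suppose that $\sigma\geq2L/b$ and $\alpha\leq(1-\gamma)\ac$, or else that $b\geq n/5$. Then for all $T$ and $D$,
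\[
\frac{L^2}{n^2\sigma^2}\Big(\alpha+\min\{\alpha T_*,\Tbar\}\Big)
\;\lesssim\;\epl(\alpha)\;\leq\;\ereg(\alpha)\;\asymp\;
\frac{L^2}{n^2\sigma^2}\Big(\alpha+\Tbar\log\Big(1+\frac{\alpha T_*}{\Tbar}\Big)\Big).
\]
\end{theorem}

With $\gamma=1/2$, these hypotheses already include the whole range of \eqref{eq:AT} (see \S\ref{app:main}). Since $\log(1+x)\leq x$, the theorem implies \eqref{eq:AT}. It also answers Question~\ref{q:height}. The bound stops growing at time $\min\{\Tbar,\Tmix\}=\Tbar\min\{1,\eps_0\}$. From then on, omitting the one-step cost $\alpha L^2/(n\sigma)^2$, the comparison is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Regime & Bound \eqref{eq:AT} & New bound (tight for $\ereg$) & Lower bound on $\epl$\\
\midrule
$\eps_0\leq1/\alpha$ & $\alpha\eps_0$ & $\alpha\eps_0^2$ & $\alpha\eps_0^2$\\
$1/\alpha\leq\eps_0\leq1$ & $\alpha\eps_0$ & $\eps_0\log(1+\alpha\eps_0)$ & $\eps_0$\\
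$\eps_0\geq1$ & $\alpha\eps_0$ & $\eps_0\log(1+\alpha)$ & $\eps_0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{cor}[Calibration for DP]\label{cor:dp}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. For a universal constant $C$, \NSGD{} is $(\eps,\delta)$-DP for every $T$ as soon as
\[
\eta\sigma^2\geq\frac{CLD}{n\eps}\log\Big(2+\log\frac1\delta\Big)
\quad\text{and}\quad
\sigma\geq CL\max\bigg\{\frac{\sqrt{\log(1/\delta)}}{n\eps},\ \frac1b,\ \frac1b\sqrt{\frac{\log(1/\delta)}{\eps\log(en/b)}}\bigg\}.
\]
\end{cor}

The second condition does not involve $T$, $D$ or $\eta$. In place of the first, \eqref{eq:AT} requires $\eta\sigma^2\gtrsim LD\log(1/\delta)/(n\eps^2)$. Thus the temperature $\eta\sigma^2$ drops by a factor $1/\eps$, and $\log(1/\delta)$ becomes $\log\log(1/\delta)$. Up to this last factor, it is the temperature of the exponential mechanism.

\paragraph*{All noise levels and orders.}
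Theorem~\ref{thm:main} is a special case of Theorems~\ref{thm:ub} and~\ref{thm:lb}, which answer Question~\ref{q:range}. For an explicit function $\Phi$, defined in \eqref{eq:Phi}, they show that
\[
\Phi\big(\alpha/(1+\gamma)\big)\;\lesssim\;\ereg(\alpha)\;\lesssim\;\Phi\big((1+\gamma)\alpha\big)
\]
for all $\alpha\geq2$, with no condition on $n,b,T,\sigma,L$ or $D$. Below the critical order $\ac$, the only change from Theorem~\ref{thm:main} is that the one-step cost becomes the RDP of one Sampled Gaussian Mechanism. This can be much larger than $\alpha L^2/(n\sigma)^2$ when the noise is small, but it is paid only once. Above $\ac$, one more term appears, in which $b$ takes the role of $n$.

\paragraph*{Discussion of tightness.}
The logarithm in our bound is shown to be necessary only in the regularized model. In the plain model, the two sides of Theorem~\ref{thm:main} differ by a factor $O(\log(2+\alpha\min\{1,\eps_0\}))$. This factor is constant whenever $\alpha$ is constant or the earlier plateau $\alpha\eps_0$ is $O(1)$. Also, in the plain model we locate the onset of the additional term only up to a constant factor in $\alpha$. For $\alpha<2$ outside the hypotheses of Theorem~\ref{thm:main}, we have only the upper bound inherited from $\alpha=2$.

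\subsection{Techniques}

\paragraph*{Upper bound on privacy.}
Fix a positive function $F$ of the output. Let $G_k$ be the Lipschitz constant of the logarithm of its conditional expectation, $k$ steps before the end. Changing the dataset in that one step multiplies $\E F$ by at most $1+q(e^{sG_k}-1)$, where $q$ is the sampling rate and $s$ is the sensitivity. So we need to know how fast $G_k$ decays.

Privacy Amplification by Iteration converts a bound on oscillation into a bound on a later gradient. The diameter converts that gradient back into an oscillation. Alternating the two, in units where the noise has variance one and the diameter is $R$, shows that $G_k$ falls from $2\theta$ to $\theta$ within $O(1+\min\{R/\theta,R^2\})$ steps. Each dyadic scale therefore contributes $O(\theta+R)$ to $\sum_kG_k$, and the scales below $1/R$ form a geometric series. The logarithm in Theorem~\ref{thm:main} counts the relevant scales. To reach the sharp threshold $\ac$, we handle the last few steps by composition, and let their number depend on the rarity of the event being tested.

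\paragraph*{Lower bound on privacy.}
As in~\cite{AT22}, we compare a symmetric and a biased random walk on an interval. We damp both walks and test them with an exponential function. Damping at rate $1/k$ when $k$ steps remain makes every dyadic scale contribute. For the plain model, we show that projection onto a thin high-dimensional convex body simulates constant damping, even with linear losses.

\subsection{Other related work}

Convergent privacy bounds for strongly convex losses appear in~\cite{CYS21,YS22}, and~\cite{ABT24} is the journal version of~\cite{AT22}. The time scale $\Tmix$ is the mixing time found in~\cite{AT23}.

Several of our ingredients are known. Replacing one transition at a time is the usual approach to perturbations of Markov chains~\cite{RS18}, and it is used for privacy in total variation in~\cite{DV26}. Lemma~\ref{lem:grad} is a discrete-time analog of Hamilton's gradient estimate~\cite{Ham93}. Its proof uses the duality between R\'enyi bounds and the Harnack inequalities of Wang~\cite{Wang97}; see~\cite{AC23}. The Sampled Gaussian Mechanism, including its abrupt transition in the order, is studied in~\cite{WBK19,MTZ19,Ste22}, and its worst case for fixed-size batches is identified in~\cite{Bok26}. We claim no novelty for the one-step estimates in \S\ref{ssec:sampling}, and prove them only to have them in the form we need.

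\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects tools. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds. Section~\ref{sec:ext} treats strongly convex losses, and Section~\ref{sec:disc} lists open problems. Appendix~\ref{app} proves the auxiliary lemmas and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:dp}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.}
We write $\mu(F)=\int F\,d\mu$ and $\osc h=\sup h-\inf h$. We divide the iterates and the domain by $\eta\sigma$, so that the noise is standard Gaussian, and write $\Pi$ for the projection onto the rescaled $\cK$. The parameters become
\[
q=\frac bn,\qquad \lambda=\log\frac1q,\qquad s=\frac{2L}{b\sigma},\qquad v=qs,\qquad R=\frac{D}{\eta\sigma},\qquad \ac=1+\frac{2\lambda}{s^2}.
\]
For $u>0$ and $\theta\geq0$, with the convention $R/0=\infty$, define
\[
\tau(\theta)=\min\Big\{T,R^2,\frac R\theta\Big\},\qquad
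\Gamma_\alpha(u,\theta)=uR\log\Big(1+\frac{\alpha u\,\tau(\theta)}R\Big),\qquad
\ell(\theta)=\log\big(1+q(e^{s\theta}-1)\big).
\]
The function $\Gamma$ is increasing in $\alpha$ and $u$, is non-increasing in $\theta$, and is at most $\alpha u^2\tau(\theta)$. For $c\geq1$, it grows by a factor of at most $c$ when $\alpha$ is multiplied by $c$ or $\theta$ is divided by $c$. It grows by a factor of at most $c^2$ when $u$ is multiplied by $c$.

\subsection{Convex optimization}

Gradient steps of size $\eta$ on convex $(2/\eta)$-smooth functions are $1$-Lipschitz, and so is $\Pi$~\cite{Nes04}. Fix two datasets that differ at index $i^*$. To draw a uniform batch, first pick $b-1$ indices other than $i^*$. Then add $i^*$ with probability $q$, and otherwise add one more uniform index different from $i^*$. Hence the kernels of step $t$ on the two datasets are
\begin{equation}\label{eq:kernels}
\begin{aligned}
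P_tF(x)&=\E\big[(1-q)\tilde F(\psi_t^0(x))+q\tilde F(\psi_t^1(x))\big],\\
P_t'F(x)&=\E\big[(1-q)\tilde F(\psi_t^0(x))+q\tilde F(\psi_t^2(x))\big],
\end{aligned}
\end{equation}
where $\tilde F(y)=\E F(\Pi(y+\xi))$ and $\xi\sim\cN(0,I_d)$. The random maps $\psi^0_t,\psi^1_t,\psi^2_t$ are $1$-Lipschitz, and their values at any $x\in\cK$ are pairwise within distance $s$. (If $q=1$, take $\psi_t^0=\psi_t^1$.) The upper bound uses nothing else about the losses.

\subsection{R\'enyi divergence and hypothesis tests}

For $Y=d\nu/d\mu$, the R\'enyi divergence of order $\alpha>1$ is $\cD_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\mu(Y^\alpha)$. An algorithm is $(\alpha,\eps)$-RDP if this is at most $\eps$ for its output laws on any two adjacent datasets. It is then $(\eps+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP, and RDP bounds add under adaptive composition~\cite{Mir17}. The divergence is non-decreasing in $\alpha$, non-increasing under post-processing, jointly quasi-convex, and jointly lower semicontinuous under weak convergence~\cite{vEH14}. By H\"older's inequality, for $F\geq0$ and $p=\alpha/(\alpha-1)$,
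\begin{equation}\label{eq:holder}
\nu(F)^p\leq e^{\cD_\alpha(\nu\|\mu)}\,\mu(F^p).
\end{equation}

We will recover divergences from the power of tests. Let $\phi_\alpha(y)=y^\alpha-1-\alpha(y-1)$ and $\chi(z)=e^z-1-z$. For $\delta\in(0,1)$, let $\Lambda_\delta=\log(1+1/\delta)$ and
\begin{gather*}
Z_\delta(\nu\|\mu)=\log\sup\{\nu(f)/\delta:\ 0\leq f\leq1,\ \mu(f)\leq\delta\}\geq0,\\
J_\alpha(\nu\|\mu)=\int_0^1\chi\big(\alpha Z_\delta(\nu\|\mu)\big)\,d\delta,\qquad
\cE_\alpha(\nu\|\mu)=\mu\big(\phi_\alpha(Y)\one_{Y>1}\big).
\end{gather*}

\begin{lemma}[Tests and divergences]\label{lem:tests}
For $\alpha\geq2$ and mutually absolutely continuous laws $\mu,\nu,\pi$:
\begin{itemize}
\item[(a)] $\cE_\alpha(\nu\|\mu)\leq e^{(\alpha-1)\cD_\alpha(\nu\|\mu)}-1\leq\cE_\alpha(\nu\|\mu)+\cE_\alpha(\mu\|\nu)$.
\item[(b)] $\cE_\alpha(\nu\|\mu)\leq J_\alpha(\nu\|\mu)\leq16\,\cE_\alpha(\nu\|\mu)$.
\item[(c)] $Z_\delta(\nu\|\mu)\leq\cD_\alpha(\nu\|\mu)+\Lambda_\delta/\alpha$.
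\item[(d)] $Z_\delta(\pi\|\mu)\leq Z_\delta(\pi\|\nu)+Z_\delta(\nu\|\mu)$.
\end{itemize}
\end{lemma}

The proof is in \S\ref{app:tests}. We also use the elementary bounds
\begin{equation}\label{eq:elem}
\int_0^1e^{c\Lambda_\delta}d\delta\leq\frac2{1-c}\quad(0<c<1),\qquad
c\,e^{cx}(e^x-1)\leq e^{2cx}-1\quad(c\geq1,\ x\geq0).
\end{equation}

\begin{lemma}[Integration]\label{lem:int}
Let $E>0$, and suppose that $0\leq z(\delta)\lesssim\Lambda_\delta/a+aE/\alpha$ for all $\delta\in(0,1)$ and all $a\geq\alpha$. Then $\int_0^1\chi(\alpha z(\delta))\,d\delta\leq e^{C\alpha E}-1$.
\end{lemma}
\begin{proof}
Put $x=\alpha E$ and take $a=\alpha(1+\sqrt{\Lambda_\delta/x})$. Then $\alpha z\lesssim x+\sqrt{x\Lambda_\delta}$, and in particular $\alpha z\leq Cx+\Lambda_\delta/2$. Since $\chi(z)\leq z^2e^z$ for $z\geq0$, the integral is $\lesssim(x^2+x)e^{Cx}$. Now use $x^2+x\leq2(e^x-1)$ and \eqref{eq:elem}.
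\end{proof}

\subsection{Privacy Amplification by Sampling}\label{ssec:sampling}

The RDP of the Sampled Gaussian Mechanism~\cite{MTZ19} is
\[
S_\alpha=\cD_\alpha\big((1-q)\cN(0,1)+q\cN(s,1)\,\big\|\,\cN(0,1)\big).
\]
Note that the mixture is the first argument. The following estimates are proved in \S\ref{app:sgm}.

\begin{lemma}[One-step estimates]\label{lem:sgm}
For every $\alpha>1$:
\begin{itemize}
\item[(a)] $\max\big\{\frac{\alpha v^2}2,\ \frac{\alpha s^2}2\cdot\frac{\alpha-\ac}{\alpha-1}\big\}\leq S_\alpha\leq\frac{\alpha s^2}2$.
\end{itemize}
For every $\alpha\geq2$:
\begin{itemize}
\item[(b)] $\cD_\alpha(P'_t(x,\cdot)\|P_t(x,\cdot))\leq2S_\alpha$ for all $t$ and $x$.
\item[(c)] $e^{(\alpha-1)S_\alpha}-1\geq\alpha^2q^2(e^{s^2}-1)/8$, and $S_\alpha\gtrsim\alpha qs^2\min\{1,qs^2\}$.
\item[(d)] If $\alpha\leq\ac$, then $S_\alpha\leq2$.
\item[(e)] If $s\leq1$ and $\alpha\leq(1-\gamma)\ac$, then $S_\alpha\lesssim\alpha v^2$.
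\end{itemize}
\end{lemma}

\subsection{Privacy Amplification by Iteration}

\begin{lemma}[Feldman, Mironov, Talwar and Thakurta~\cite{FMTT18}]\label{lem:pabi}
Let $\varphi_j:\R^d\to\R^d$ be $1$-Lipschitz maps, and let $\xi_j$ be independent standard Gaussians. Set $Y_1^y=y+\xi_1$ and $Y^y_{j+1}=\varphi_j(Y^y_j)+\xi_{j+1}$. Then $\cD_a(Y_k^y\|Y_k^{y'})\leq a\|y-y'\|^2/(2k)$ for all $a\geq1$, where $\cD_1$ is the KL divergence.
\end{lemma}

\section{Upper bound on privacy}\label{sec:ub}

Define
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=S_\alpha+\Gamma_\alpha(v,v)+\one_{\alpha>\ac}\,\Gamma_\alpha(s,\ac s).
\end{equation}
The first term is the cost of the last step. The second comes from the average drift $v$ caused by the differing record. The third comes from runs in which that record is sampled many times in a row.

\begin{theorem}[Upper bound for all parameters]\label{thm:ub}
For every $\alpha\geq2$, we have $\ereg(\alpha)\lesssim\Phi((1+\gamma)\alpha)$.
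\end{theorem}

We establish the decay of logarithmic gradients in \S\ref{ssec:decay}, and use it to prove the theorem in \S\ref{ssec:ubproof}.

\subsection{Decay of logarithmic gradients on a bounded domain}\label{ssec:decay}

Let $F:\cK\to(0,\infty)$ be measurable with $\osc\log F\leq\Lambda$. Set $F_0=F$, and for $1\leq k\leq T$ set
\[
H_k(y)=\E F_{k-1}(\Pi(y+\xi)),\qquad F_k=P_{T-k+1}F_{k-1}.
\]
Let $G_k$ be the Lipschitz constant of $\log H_k$ on $\R^d$. The inequality $h(x)\leq e^{G\|x-x'\|}h(x')$ is preserved by averaging and by composition with $1$-Lipschitz maps. Therefore $\log F_k$ is $G_k$-Lipschitz, and
\begin{equation}\label{eq:mono}
G_{k+1}\leq G_k,\qquad \osc\log F_k\leq RG_k.
\end{equation}

\begin{lemma}[From oscillation to gradient]\label{lem:grad}
$G_k\leq\sqrt{2/k}\,\min\{\sqrt\Lambda,\Lambda\}$.
\end{lemma}
\begin{proof}
By the remark on averaging, we may condition on the batches. Then $H_k(y)=\E F(\Pi Y_k^y)$ for a process as in Lemma~\ref{lem:pabi}. Let $h=\|y-y'\|$, $a>1$ and $p=a/(a-1)$. Since $F\leq e^\Lambda H_k(y')$, we have $\E F(\Pi Y_k^{y'})^p\leq e^{(p-1)\Lambda}H_k(y')^p$. Lemma~\ref{lem:pabi} and \eqref{eq:holder} give
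\[
\log\frac{H_k(y)}{H_k(y')}\leq\frac{(a-1)h^2}{2k}+\frac\Lambda a .
\]
For $a-1=\sqrt{2k\Lambda}/h$, the right side is at most $h\sqrt{2\Lambda/k}$. Next, by Pinsker's inequality, the two laws are within $h/(2\sqrt k)$ in total variation. So if $\Lambda\leq1$, then
$H_k(y)/H_k(y')-1\leq(e^\Lambda-1)h/(2\sqrt k)\leq\Lambda h/\sqrt k$.
\end{proof}

\begin{prop}[Summing over scales]\label{prop:sum}
For all $u>0$, $a\geq1$ and $\theta_0\geq0$,
\[
u\sum_{k=1}^TG_k\min\{1,G_k/\theta_0\}\lesssim\frac\Lambda a+au^2+\Gamma_a(u,\theta_0),
\]
where the minimum is read as $1$ if $\theta_0=0$.
\end{prop}
\begin{proof}
Suppose that $G_k\leq2\theta$. Apply Lemma~\ref{lem:grad} to $F_k$ in place of $F$. By \eqref{eq:mono},
\[
G_{k+j}\leq\sqrt{2/j}\,\min\{\sqrt{2R\theta},\,2R\theta\},
\]
which is at most $\theta$ once $j\geq\min\{4R/\theta,8R^2\}$. Hence
\begin{equation}\label{eq:count}
\#\{k\leq T:\ \theta<G_k\leq2\theta\}\leq1+8\tau(\theta).
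\end{equation}

Put $\theta_1=4au$. By Lemma~\ref{lem:grad}, the terms with $G_k>\theta_1$ contribute at most
\[
u\sum_{k\leq2\Lambda/\theta_1^2}\sqrt{2\Lambda/k}\leq4u\Lambda/\theta_1=\Lambda/a.
\]
Group the other nonzero terms into the bins $(\theta,2\theta]$, where $\theta=2^{-j}\theta_1$ and $j\geq1$. We have $\theta\tau(\theta)\leq R$ and $\min\{1,\theta/\theta_0\}\tau(\theta)\leq\tau(\theta_0)$. So by \eqref{eq:count}, one bin contributes at most $2u\theta+32u\min\{R,\theta\tau(\theta_0)\}$. Sum over $j$, using $\sum_{j\geq1}\min\{1,2^{-j}x\}\lesssim\log(1+x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{ssec:ubproof}

Let $\mu$ and $\mu'$ be the output laws on the two datasets. Let $\nu_m$ be the output law when the first $T-m$ steps use $P'_t$ and the last $m$ steps use $P_t$. Thus $\nu_0=\mu'$, and we set $\nu_m=\mu$ for $m\geq T$. Each of these laws is the image under $\Pi$ of a positive density, so they are mutually absolutely continuous.

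Write $\Phi=\Phi((1+\gamma)\alpha)$. By Lemma~\ref{lem:tests}(a,b) and the symmetry between the datasets, it suffices to prove
\begin{equation}\label{eq:goal}
J_\alpha(\mu'\|\mu)\leq e^{C\alpha\Phi}-1.
\end{equation}

\subsubsection*{Step 1: Changing the dataset one step at a time}

Fix $k$, a point $x$, and the maps in \eqref{eq:kernels} at time $t=T-k+1$. Put $h_j=H_k(\psi_t^j(x))$. Then $h_2\leq e^{sG_k}\min\{h_0,h_1\}$, so
\[
h_2-h_1\leq(e^{sG_k}-1)\min\{h_0,h_1\}\leq(e^{sG_k}-1)\big((1-q)h_0+qh_1\big).
\]
Thus $P_t'F_{k-1}\leq e^{\ell(G_k)}P_tF_{k-1}$ pointwise, which gives
\begin{equation}\label{eq:swap}
\nu_{k-1}(F)\leq e^{\ell(G_k)}\nu_k(F).
\end{equation}

We claim that for all $m\geq0$, $u>0$ and $a\geq1$,
\begin{equation}\label{eq:hybridF}
\log\frac{\nu_m(F)}{\mu(F)}\leq C\Big(\frac\Lambda a+au^2+\Gamma_a(u,u)\Big)+\sum_{m<k\leq T}\big(\ell(G_k)-uG_k\big)_+ .
\end{equation}
If $\tau(u)=\tau(0)$, multiply \eqref{eq:swap} over $m<k\leq T$ and apply Proposition~\ref{prop:sum} with $\theta_0=0$. Otherwise $\tau(u)=R/u$. In this case, multiply \eqref{eq:swap} only up to the first $j>m$ with $G_j\leq u$, or up to $T$ if there is none. Proposition~\ref{prop:sum} with $\theta_0=u$ bounds the sum of the terms $uG_k$ with $G_k>u$, and $uG_j\leq u^2$. Finally, $\nu_j(F)$ and $\mu(F)$ are both averages of $F_j$. By \eqref{eq:mono}, their logarithms differ by at most $uR\leq\Gamma_a(u,u)/\log2$. This proves \eqref{eq:hybridF}.

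\subsubsection*{Step 2: Passing to tests}

Let $0\leq f\leq1$ and $\mu(f)\leq\delta$. The function $F=f+\delta$ satisfies $\osc\log F\leq\Lambda_\delta$. If $\nu_m(F)\leq e^z\mu(F)$, then $\nu_m(f)\leq(2e^z-1)\delta\leq e^{2z}\delta$. From now on write $\Lambda=\Lambda_\delta$. For every $a\geq\alpha$, we obtain
\begin{equation}\label{eq:hybrid}
Z_\delta(\nu_m\|\mu)\leq C\Big(\frac\Lambda a+\frac a\alpha\big(\alpha u^2+\Gamma_\alpha(u,u)\big)\Big)+2\sup_F\sum_{m<k\leq T}\big(\ell(G_k)-uG_k\big)_+,
\end{equation}
where the supremum is over $F$ with $\osc\log F\leq\Lambda$.

Let $\beta=(1+\gamma/3)\alpha$. Let $\lambda_0\geq1$ be a large constant, depending only on $\gamma$, to be chosen in Step~4.

\subsubsection*{Step 3: Large batches, and orders above the threshold}

In this step we take $m=0$. Note that $\ell(\theta)\leq s\theta$, so the last term of \eqref{eq:hybrid} vanishes for $u=s$.

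Suppose first that $\lambda\leq\lambda_0$. Then $s\asymp v$, so $\alpha s^2+\Gamma_\alpha(s,s)\lesssim\Phi$ by Lemma~\ref{lem:sgm}(a). Taking $u=s$ and applying Lemma~\ref{lem:int} proves \eqref{eq:goal}.

Suppose next that $\lambda>\lambda_0$ and $\beta>\ac$. Then $(1+\gamma)\alpha\geq(1+\gamma/2)\ac$, so Lemma~\ref{lem:sgm}(a) gives
\[
\alpha s^2+\Gamma_\alpha(v,v)+\Gamma_\alpha(s,\ac s)\lesssim\Phi .
\]
If $s^2\geq\lambda$, then $\ac\leq3$ and $\Gamma_\alpha(s,s)\leq3\Gamma_\alpha(s,\ac s)$, so $u=s$ works again. If $s^2<\lambda$, take $u=v$. With $g=s\theta$, we have $\ell(\theta)\leq g\min\{1,qe^g\}$. By convexity, $qe^g\leq q+g/\lambda$ on $[0,\lambda]$. Since $\ac s\leq3\lambda/s$, it follows that
\[
\ell(\theta)-v\theta\leq g\min\{1,g/\lambda\}\leq3s\theta\min\{1,\theta/(\ac s)\}.
\]
Proposition~\ref{prop:sum} now bounds the last term of \eqref{eq:hybrid} by $C(\Lambda/a+a\Phi/\alpha)$, and Lemma~\ref{lem:int} proves \eqref{eq:goal}.

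\subsubsection*{Step 4: Orders below the threshold}

It remains to treat $\lambda>\lambda_0$ and $\beta\leq\ac$. Since $\beta\geq2$, we have
\begin{equation}\label{eq:sub}
s^2\leq2\lambda,\qquad\beta s^2\leq4\lambda,\qquad S_\beta\leq2 .
\end{equation}
Let $\alpha_1=(1+\gamma/6)\alpha$, and define the constants $\gamma'=(1-\alpha_1/\beta)/3$, $m_0=\lceil64/\gamma'\rceil$ and $N=2+12/\gamma$. Put
\[
y=s\sqrt{2\Lambda},\qquad m=m(\delta)=\max\{m_0,\lceil4y^2/\lambda^2\rceil\}.
\]
Apply \eqref{eq:hybrid} with this $m$ and $u=2v$. Lemma~\ref{lem:grad} gives $sG_k\leq y/\sqrt k$, which is at most $\min\{y/4,\lambda/2\}$ for $k>m$. The terms with $sG_k\leq1$ vanish, because there $\ell(G_k)\leq2vG_k$. There are at most $y^2$ other terms, and each is at most $qe^{sG_k}$. By Lemma~\ref{lem:tests}(d), it follows that $Z_\delta(\mu'\|\mu)\leq z_1+z_2+z_3$, where
\[
z_1=Z_\delta(\mu'\|\nu_m),\qquad
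z_2=C\inf_{a\geq\alpha}\Big(\frac\Lambda a+\frac{a\Phi}\alpha\Big),\qquad
z_3=2qy^2e^{\min\{y/4,\,\lambda/2\}}.
\]
Since $\alpha/\alpha_1+2/N=1$ and $\chi$ is convex and nonnegative,
\[
\chi\big(\alpha Z_\delta(\mu'\|\mu)\big)\leq\chi(\alpha_1z_1)+\chi(N\alpha z_2)+\chi(N\alpha z_3).
\]
By \eqref{eq:elem}, it suffices to bound the integral of each term by $C(e^{C\alpha\Phi}-1)$. For $z_2$, this is Lemma~\ref{lem:int}.

\medskip\noindent\underline{Step 4a: Bounding the contribution of $z_3$.}
By \eqref{eq:sub}, $N\alpha z_3\leq16N\lambda e^{-\lambda/2}\Lambda$. This is at most $\Lambda/4$ if $\lambda_0$ is large. Also, $y/2\leq s^2/2+\Lambda/4$. Hence
\[
\chi(N\alpha z_3)\leq(N\alpha z_3)^2e^{\Lambda/4}\lesssim\alpha^2q^2s^4e^{s^2/2}\,\Lambda^2e^{\Lambda/2}.
\]
We have $s^4e^{s^2/2}\lesssim e^{s^2}-1$. So by Lemma~\ref{lem:sgm}(c), the integral is $\lesssim e^{(\beta-1)S_\beta}-1$.

\medskip\noindent\underline{Step 4b: Bounding the contribution of $z_1$.}
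Composition and Lemma~\ref{lem:sgm}(b) give $\cD_\beta(\mu'\|\nu_m)\leq2mS_\beta$. By Lemma~\ref{lem:tests}(a,b), the values of $\delta$ with $m(\delta)=m_0$ contribute at most
\[
J_\beta(\mu'\|\nu_{m_0})\leq16\big(e^{2m_0(\beta-1)S_\beta}-1\big).
\]
For the other values, $\Lambda>\Lambda_*:=m_0\lambda^2/(8s^2)$ and $m\leq16s^2\Lambda/\lambda^2$. Take $\lambda_0\geq256/\gamma'$. Then Lemma~\ref{lem:tests}(c) and \eqref{eq:sub} give
\[
\alpha_1z_1\leq4\beta m+\frac{\alpha_1}\beta\Lambda\leq\Big(\frac{256}\lambda+1-3\gamma'\Big)\Lambda\leq(1-2\gamma')\Lambda .
\]
By \eqref{eq:elem}, these values contribute $\lesssim e^{-\gamma'\Lambda_*}$. Since $\lambda^2/s^2\geq\max\{\lambda/2,s^{-2}\}\geq(\lambda+s^{-2})/4$, the choice of $m_0$ ensures $\gamma'\Lambda_*\geq2\lambda+2s^{-2}$. Therefore, by Lemma~\ref{lem:sgm}(c),
\[
e^{-\gamma'\Lambda_*}\leq q^2s^2\lesssim e^{(\beta-1)S_\beta}-1 .
\]
As $S_\beta\leq\Phi$, this proves \eqref{eq:goal} and the theorem. \qed

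\section{Lower bound on privacy}\label{sec:lb}

Let $\Gamma^-_\alpha(u,\theta)=\min\{\alpha u^2\tau(\theta),uR\}$. This is $\Gamma_\alpha(u,\theta)$ with $\log(1+x)$ replaced by $\min\{x,1\}$.

\begin{theorem}[Lower bounds for all parameters]\label{thm:lb}
For every $\alpha\geq2$,
\begin{align*}
\ereg(\alpha)&\gtrsim S_\alpha+\Gamma_\alpha(v,v)+\one_{\alpha\geq(1+\gamma)\ac}\,\Gamma_\alpha(s,\ac s),\\
\epl(\alpha)&\gtrsim S_\alpha+\Gamma^-_\alpha(v,v)+\one_{\alpha\geq500\ac}\,\Gamma^-_\alpha(s,\ac s).
\end{align*}
Both bounds hold even when the losses $f_i$ are required to be linear. Without their last terms, they also hold for $1<\alpha<2$, provided that $s\leq1$ or $q\geq1/5$.
\end{theorem}

\subsection{Construction}

Let $\xi_t\sim\cN(0,1)$ and $I_t\sim\mathrm{Bernoulli}(q)$ be independent. Given $c_t\in[0,1]$ and $\rho\geq R/4$, define the \emph{damped walks} by $X_0=X_0'=0$ and
\begin{equation}\label{eq:walk}
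X_t=\Pi_{[-\rho,\rho]}[c_tX_{t-1}+\xi_t],\qquad
X'_t=\Pi_{[-\rho,\rho]}[c_tX'_{t-1}+\xi_t+sI_t].
\end{equation}

\begin{lemma}[Simulation]\label{lem:sim}
For any sequence $(c_t)$ and $\rho=R/2$, we have $\ereg(\alpha)\geq\cD_\alpha(X_T'\|X_T)$. For constant $c_t=c\in(0,1]$ and $\rho=R/(4c)$, we have $\epl(\alpha)\geq\cD_\alpha(X'_T\|X_T)$. Moreover, $\epl(\alpha)\geq S_\alpha$.
\end{lemma}
\begin{proof}
Let every loss be $L$ times the first coordinate. In the second dataset, negate one loss. For the first claim, take $\cK=[-D/2,D/2]$ and $r_t(\omega)=-L\omega+(1-c_t)\omega^2/(2\eta)$ in the original units. After rescaling, the two runs are exactly \eqref{eq:walk}.

For the second claim we work in rescaled units. On $I=[-R/4,R/4]$, let
\[
U(x)=\Big(\frac1c-1\Big)\frac{x^2}2-\frac L\sigma x,\qquad h(x)=\max_IU-U(x).
\]
Since $h$ is concave and nonnegative, the set
\[
\cK_d=\{(x,y)\in I\times\R^d:\ \|y\|\leq h(x)/\sqrt d\}
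\]
is compact and convex, and contains the origin. Its diameter is at most $R$ for large $d$. If $\|y\|\geq\max_I h/\sqrt d$, then the first coordinate of $\Pi_{\cK_d}(z,y)$ minimizes, over $x\in I$,
\[
\frac{(x-z)^2}2+\frac12\Big(\|y\|-\frac{h(x)}{\sqrt d}\Big)^2
=\frac{(x-z)^2}2+\frac{\|y\|}{\sqrt d}\,U(x)+\frac{h(x)^2}{2d}+\text{const}.
\]
Run the algorithm from the origin and let $d\to\infty$. At each of the $T$ steps, the vector $y$ to be projected is a standard Gaussian plus a vector of norm $O(d^{-1/2})$. So $\|y\|/\sqrt d\to1$ in probability. Up to the constant, the objective then converges uniformly on $I$ to the strongly convex function $(x-z)^2/2+U(x)$, whose minimizer is $\Pi_I[c(z+L/\sigma)]$.

The term $L/\sigma$ cancels the common gradient. By induction on $t$, the first coordinate on the second dataset therefore converges in law to the chain $x_t=\Pi_I[c(x_{t-1}+\xi_t+sI_t)]$. On the first dataset, the same holds without $sI_t$. Dividing by $c$ gives \eqref{eq:walk}. The claim follows from post-processing and lower semicontinuity.

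Finally, as $c\to0$ we have $X_T\to\xi_T$ and $X'_T\to\xi_T+sI_T$. Lower semicontinuity gives $\epl(\alpha)\geq S_\alpha$.
\end{proof}

\subsection{Exponential tests for damped walks}

Index time backward: write $\xi_{(k)}=\xi_{T-k+1}$ and $I_{(k)}=I_{T-k+1}$. Without projections, these variables would enter the output with weight $w_k$, where $w_1=1$ and $w_{k+1}=c_{T-k+1}w_k$. Let $c_0=10^{-5}$, and fix an integer $m$ with $2\leq m\leq\min\{T,c_0R^2\}$. We use two choices of weights.
\begin{itemize}
\item \underline{Constant damping:} $w_k=(1-1/m)^{k-1}$. Here we set $k_0=m$.
\item \underline{Scheduled damping:} $w_k=\min\{1,k_0/k\}$ for $k\leq m$, and $c_t=0$ for $t\leq T-m+1$. Here $k_0\geq1$ is a real parameter.
\end{itemize}
Let $W=\sum_{k\leq m}w_k$ and $V=\sum_{k\leq T}w_k^2$. For constant damping, $W\geq m/2$ and $V\leq m$. In both cases,
\begin{equation}\label{eq:weights}
V\leq2W,\qquad\text{and}\qquad\frac1{w_k}\sum_{j=k}^mw_j^2\leq2k_0\quad\text{for }k\leq m.
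\end{equation}

Each $X_t$ is symmetric, and projection does not increase absolute values. Writing the moment generating function as an expectation of $\cosh$, we get
\begin{equation}\label{eq:mgf}
\E e^{\theta X_t}\leq e^{\theta^2/2}\,\E e^{\theta c_tX_{t-1}}.
\end{equation}
So $\kappa(\theta):=\log\E e^{\theta X_T}$ satisfies $0\leq\kappa(\theta)\leq\theta^2V/2$.

Let $p=\alpha/(\alpha-1)$. Then $\kappa(p\theta)-p\kappa(\theta)\leq2(p\theta)^2V/\alpha$. For $\alpha\leq2$ this is immediate. For $\alpha\geq2$ it follows from the convexity bound $\kappa(p\theta)\leq(2-p)\kappa(\theta)+(p-1)\kappa(2\theta)$. Thus \eqref{eq:holder} yields
\begin{equation}\label{eq:var}
\cD_\alpha(X_T'\|X_T)\;\geq\;p\log\E e^{\theta X_T'}-\kappa(p\theta)\;\geq\;p\log\frac{\E e^{\theta X'_T}}{\E e^{\theta X_T}}-\frac{2(p\theta)^2V}\alpha .
\end{equation}

Let $\cG$ be the event that $|X_t|\leq R/8$ for all $T-m<t\leq T$. The updates are monotone, so $X_t'\geq X_t$ always. Moreover,
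\begin{equation}\label{eq:gap}
X_T'-X_T\geq s\sum_{k\leq m}w_kI_{(k)}\qquad\text{on }\cG\cap\Big\{s\sum_{k\leq m}I_{(k)}\leq R/8\Big\}.
\end{equation}
Indeed, $X'$ dominates the walk that receives only the last $m$ of the jumps $sI_t$. On this event, neither that walk nor $X$ is moved by a projection during the last $m$ steps.

\begin{lemma}[Projections are unlikely under the tilt]\label{lem:tilt}
If $0\leq\theta k_0\leq R/100$, then
\[
\E\big[e^{\theta X_T}\one_\cG\big]\geq\frac12\max\Big\{\E e^{\theta X_T},\ \exp\Big(\frac{\theta^2}2\sum_{k\leq m}w_k^2\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\zeta=c_{T-m+1}X_{T-m}$. If the last $m$ projections are omitted, the walk becomes
\[
\hat X_{T-k+1}=\frac{w_m}{w_k}\zeta+\sum_{j=k}^m\frac{w_j}{w_k}\xi_{(j)},\qquad k\leq m.
\]
The two walks agree as long as $\hat X$ stays in $[-R/8,R/8]$. By \eqref{eq:mgf} and the symmetry of $\zeta$, the number $A=\E e^{\theta\hat X_T}$ is at least the maximum in the statement. So it suffices to show that $\hat X$ stays in this interval with probability at least $1/2$ under the measure with density $e^{\theta\hat X_T}/A$.

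Under that measure, $\xi_{(j)}=\theta w_j+g_j$ with independent standard Gaussians $g_j$. We bound three contributions by $x:=R/24$ each.
\begin{itemize}
\item The means contribute at most $2\theta k_0\leq x$, by \eqref{eq:weights}.
\item The weights are monotone, so by summation by parts the $g_j$ contribute at most $2\max_{l\leq m}|g_1+\dots+g_l|$. By Kolmogorov's inequality, this exceeds $x$ with probability at most $4m/x^2<0.03$.
\item For scheduled damping, $\zeta=0$. For constant damping, \eqref{eq:mgf} gives $\E e^{t\zeta}\leq e^{t^2m/2}$, and we have $\theta\leq x/(4m)$. A Chernoff bound with $t=x/m$ shows that the tilted probability of $|\zeta|>x$ is at most
$\E[e^{\theta|\zeta|}\one_{|\zeta|>x}]\leq2e^{-x^2/(4m)}<0.01$. \qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

It suffices to obtain each of the three terms separately. Lemma~\ref{lem:sim} gives $S_\alpha$. For the other two we use the following estimate. If $m=\lfloor c_0\tau(\theta)\rfloor\geq1$, then
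\begin{equation}\label{eq:harm}
\Gamma_\alpha(u,\theta)\leq u\int_0^{\tau(\theta)}\min\{\alpha u,R/x\}\,dx\lesssim\alpha u^2+u\sum_{k\leq m}\min\{\alpha u,R/k\}.
\end{equation}

\subsubsection*{Step 1: The average drift}

Let $m=\lfloor c_0\tau(v)\rfloor$. Both $\Gamma_\alpha(v,v)$ and $\Gamma_\alpha^-(v,v)$ are at most $\alpha v^2\tau(v)$. If $m<2$, this is $\lesssim\alpha v^2\leq2S_\alpha$. If $s>R/16$, it is $\lesssim\alpha qs^2\min\{1,qs^2\}$. The latter is $\lesssim S_\alpha$ for $\alpha\geq2$ by Lemma~\ref{lem:sgm}(c), and it is $\lesssim\alpha v^2$ for every $\alpha$ if $s\leq1$ or $q\geq1/5$. So assume that $m\geq2$ and $s\leq R/16$.

We have $vm\leq R/32$. By Markov's inequality, given $I_{(k)}=1$, the event $s\sum_{j\leq m}I_{(j)}\leq R/8$ has probability at least $1/2$. Let $\E_\theta$ denote expectation under the density proportional to $e^{\theta X_T}$. This tilt does not affect the $I_t$, which remain independent of $\cG$. If $\theta k_0\leq R/100$, then Jensen's inequality, \eqref{eq:gap} and Lemma~\ref{lem:tilt} give
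\[
\log\frac{\E e^{\theta X_T'}}{\E e^{\theta X_T}}\geq\theta\,\E_\theta[X'_T-X_T]\geq\frac{\theta vW}4 .
\]
Write $\vartheta=p\theta$. By \eqref{eq:var} and \eqref{eq:weights},
\[
\cD_\alpha(X'_T\|X_T)\geq\frac{\vartheta vW}8
\qquad\text{whenever }0\leq\vartheta\leq\frac{\alpha v}{32}\text{ and }\vartheta k_0\leq\frac R{100}.
\]

For constant damping, take $\vartheta=\min\{\alpha v,R/m\}/100$. Since $W\geq m/2$, this gives $\epl(\alpha)\gtrsim\Gamma_\alpha^-(v,v)$.

For scheduled damping, take $\vartheta=\min\{\alpha v,R\}/100$ and $k_0=R/(100\vartheta)$. Then $\vartheta w_k=\min\{\alpha v,R/k\}/100$ for $k\leq m$. So \eqref{eq:harm}, together with $\alpha v^2\leq2S_\alpha$, gives $\ereg(\alpha)\gtrsim\Gamma_\alpha(v,v)$.

\subsubsection*{Step 2: Repeated sampling}

Let $\alpha\geq\max\{2,(1+\gamma)\ac\}$, so that $S_\alpha\gtrsim\alpha s^2$. If $\lambda\leq1$, the third terms in the theorem are at most $e^2$ times the second terms. So assume that $\lambda\geq1$. Suppose that $sm\leq R/8$ and $\theta k_0\leq R/100$; both will hold below. Restricting to the event $I_{(1)}=\dots=I_{(m)}=1$ in \eqref{eq:gap} gives
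\begin{equation}\label{eq:allhits}
\E e^{\theta X'_T}\geq e^{-\lambda m+\theta sW}\,\E\big[e^{\theta X_T}\one_\cG\big].
\end{equation}

\medskip\noindent\underline{Step 2a: The regularized model.}
Let $m=\lfloor c_0\tau(\ac s)\rfloor$. If $m<2/\gamma$, then $\Gamma_\alpha(s,\ac s)\lesssim\alpha s^2$ and we are done. Otherwise, use scheduled damping with $\theta=\min\{(\alpha-1)s,R/100\}$ and $k_0=R/(100\theta)$. For $k\leq m$,
\[
\theta_k:=\theta w_k=\min\Big\{(\alpha-1)s,\frac R{100k}\Big\}\geq(1+\gamma)(\ac-1)s=\frac{2(1+\gamma)\lambda}s.
\]
Combine the first inequality in \eqref{eq:var} with \eqref{eq:allhits}, Lemma~\ref{lem:tilt}, and $\kappa(p\theta)\leq p^2\sum_{k\leq m}\theta_k^2/2$. This gives
\[
\frac1p\cD_\alpha(X_T'\|X_T)\geq\sum_{k\leq m}\Big(s\theta_k-\lambda-\frac{\theta_k^2}{2(\alpha-1)}\Big)-\log2\geq\sum_{k\leq m}\Big(\frac{s\theta_k}2-\lambda\Big)-\log2 .
\]
Each term of the last sum is at least $\max\{\gamma,\gamma s\theta_k/4\}$. Since $m\gamma\geq2$, half of the sum absorbs $\log2$. The divergence is therefore at least $\frac\gamma8s\sum_{k\leq m}\theta_k$, and \eqref{eq:harm} gives $\ereg(\alpha)\gtrsim\Gamma_\alpha(s,\ac s)$.

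\medskip\noindent\underline{Step 2b: The plain model.}
Let $\alpha\geq500\ac$, so that $\alpha s^2\geq1000\lambda$. Note that $\Gamma^-_\alpha(s,\ac s)=\alpha s^2\tau(\alpha s)$. Let $m=\lfloor c_0\tau(\alpha s)\rfloor$. As before, we may assume that $m\geq2$. Use constant damping with $p\theta=\alpha s/32$. The second inequality in \eqref{eq:var}, with \eqref{eq:allhits} and Lemma~\ref{lem:tilt}, gives
\[
\cD_\alpha(X_T'\|X_T)\geq\frac{\alpha s^2m}{64}-2(\lambda m+\log2)-\frac{\alpha s^2m}{512}\gtrsim\alpha s^2m .
\]
This completes the proof. \qed

\section{Extension to strongly convex losses}\label{sec:ext}

Diameter-free bounds for strongly convex losses are known~\cite{YS22,ABT24,BSA24,CL25}. Our argument gives one in closed form at every noise level and every order $\alpha\geq2$.

\begin{theorem}\label{thm:sc}
Suppose that all gradient steps are $c$-Lipschitz for some $c\in(0,1)$, as holds for strongly convex $M$-smooth losses with $\eta<2/M$. Then Theorem~\ref{thm:ub} holds with $T$ replaced by $T_c=\min\{T,1/\log(1/c)\}$ in the definition of $\tau$. In particular, if $2\leq\alpha\leq\ac/(1+\gamma)$, the RDP is $\lesssim S_{(1+\gamma)\alpha}+\alpha v^2T_c$ for every diameter.
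\end{theorem}
\begin{proof}
Now $\log F_k$ is $cG_k$-Lipschitz, so $G_{k+1}\leq cG_k$. Hence \eqref{eq:count} holds with the modified $\tau$. The value of $T$ enters the estimates of Section~\ref{sec:ub} only through \eqref{eq:count}.
\end{proof}

\section{Discussion}\label{sec:disc}

Three questions remain.
\begin{itemize}
\item \underline{The logarithm in the plain model?} Our lower bound gains its logarithm from damping that depends on the time remaining. Can fixed losses do the same? A better upper bound would have to use more than \eqref{eq:kernels}, since the regularized model also has kernels of that form.
\item \underline{Fixed dimension?} Lemma~\ref{lem:sim} lets the dimension grow in order to simulate strong damping. How much smaller is the privacy loss of the plain model in low dimension?
\item \underline{Numerical accounting?} We have not optimized constants. The inequalities \eqref{eq:mono} and \eqref{eq:swap} and Lemma~\ref{lem:grad} are explicit, and iterating them numerically may give a practical accountant.
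\end{itemize}

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

(a) The middle quantity equals $\mu(\phi_\alpha(Y))$, and $\phi_\alpha\geq0$. Since $\phi_\alpha''$ is non-decreasing, for $y<1$ we have
\[
\phi_\alpha(y)\leq\tfrac{\alpha(\alpha-1)}2(1-y)^2\leq\tfrac{\alpha(\alpha-1)}2\,y\,(1/y-1)^2\leq y\,\phi_\alpha(1/y).
\]
Integrating over $\{Y<1\}$ against $\mu$ bounds that part by $\cE_\alpha(\mu\|\nu)$.

(b) Let $Y^*$ be the decreasing rearrangement of $Y$ on $(0,1)$. By the Neyman--Pearson lemma, $e^{Z_\delta}=\delta^{-1}\int_0^\delta Y^*\geq Y^*(\delta)$. Let $w(y)=(y^{\alpha/2}-1)_+$. Comparing power series shows that, for $z\geq0$, both $\phi_\alpha(e^z)$ and $w(e^z)^2$ lie between $\chi(\alpha z)/2$ and $\chi(\alpha z)$. This gives $\cE_\alpha\leq J_\alpha$. Since $w$ is convex, the inequalities of Jensen and Hardy give
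\[
J_\alpha\leq2\int_0^1\Big(\frac1\delta\int_0^\delta w(Y^*)\Big)^2d\delta\leq8\int_0^1w(Y^*)^2\leq16\,\cE_\alpha .
\]

(c) Apply \eqref{eq:holder} to a test $f$, and use $\mu(f^p)\leq\mu(f)\leq\delta$.

(d) Let $z=Z_\delta(\nu\|\mu)\geq0$. If $\mu(f)\leq\delta$, then $e^{-z}f$ is a test with $\nu(e^{-z}f)\leq\delta$. Hence $\pi(e^{-z}f)\leq\delta e^{Z_\delta(\pi\|\nu)}$. \qed

\subsection{Proof of Lemma~\ref{lem:sgm}}\label{app:sgm}

Let $\xi\sim\cN(0,1)$ and $Y_0=1-q+qe^{s\xi-s^2/2}$, so that $e^{(\alpha-1)S_\alpha}=\E Y_0^\alpha$.

(a) The first lower bound follows from \eqref{eq:holder} with $F(x)=e^{(\alpha-1)vx}$ and Jensen's inequality. The second follows from $Y_0\geq qe^{s\xi-s^2/2}$. The upper bound follows from quasi-convexity.

(b) By quasi-convexity and post-processing, it suffices to compare $Q=(1-q)N_0+qN_1$ and $Q'=(1-q)N_0+qN_2$. Here the $N_j$ are Gaussians with identity covariance whose means are pairwise within distance $s$. We use the advanced joint convexity argument of~\cite{BBG18}. For $y=1+q(y'-1)\geq1$,
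\[
Q'-yQ=q\big(N_2-(y'-1)(1-q)N_0-yN_1\big),
\]
and the two subtracted coefficients sum to $y'$. By convexity,
\[
\int(dQ'-y\,dQ)_+\leq q\,\E\big(e^{s\xi-s^2/2}-y'\big)_+=\E(Y_0-y)_+ .
\]
Integrating against $\phi_\alpha''(y)\,dy$ over $y\geq1$ gives $\cE_\alpha(Q'\|Q)\leq\E[\phi_\alpha(Y_0)\one_{Y_0>1}]$. The same holds with $Q$ and $Q'$ exchanged. So by Lemma~\ref{lem:tests}(a),
\begin{equation}\label{eq:onestep}
e^{(\alpha-1)\cD_\alpha(Q'\|Q)}-1\leq2\,\E[\phi_\alpha(Y_0)\one_{Y_0>1}]\leq2(e^{(\alpha-1)S_\alpha}-1)\leq e^{2(\alpha-1)S_\alpha}-1 .
\end{equation}

(c) Apply the first inequality in \eqref{eq:onestep}, at order $2$, to the pair that defines $S_2$. This gives $\E(Y_0-1)_+^2\geq q^2(e^{s^2}-1)/2$. The first claim follows because $\phi_\alpha(y)\geq\alpha^2(y-1)_+^2/4$. If $\alpha qs^2\leq8$, it yields $(\alpha-1)S_\alpha\geq\log(1+(\alpha qs^2)^2/16)\gtrsim(\alpha qs^2)^2$. Otherwise $(\alpha-1)s^2\geq4/q\geq4\lambda$, and (a) gives $S_\alpha\geq\alpha s^2/4$.

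(d) By Minkowski's inequality, $\|Y_0\|_\alpha\leq1+qe^{(\alpha-1)s^2/2}\leq2$. So $S_\alpha\leq2\log2$.

(e) By (a), we may assume that $\lambda$ exceeds a large constant depending on $\gamma$. For $g=s\theta\geq0$,
\[
\ell(\theta)\leq2qg+g^2\Big(\sqrt q+\frac4{\lambda^2}+\frac1{4\lambda}\Big).
\]
Indeed, $\ell\leq2qg$ if $g\leq1$, and $\ell\leq\sqrt q$ if $1\leq g\leq\lambda/2$. If $g\geq\lambda/2$, then $\ell\leq1+(g-\lambda)_+\leq4g^2/\lambda^2+g^2/(4\lambda)$. Since $\alpha s^2\leq(1-\gamma)(2\lambda+1)$, for large $\lambda$ we get $\alpha\ell(\theta)\leq2\alpha v\theta+(1-\gamma/2)\theta^2/2$. Also, $\ell(\theta)\leq v\theta e^\theta$ and $Y_0\leq e^{\ell(|\xi|)}$. By \eqref{eq:onestep} and $\phi_\alpha(e^z)\leq(\alpha z)^2e^{\alpha z}$,
\[
e^{(\alpha-1)S_\alpha}-1\leq2\alpha^2v^2\,\E\big[\xi^2e^{(2+2\alpha v)|\xi|+(1-\gamma/2)\xi^2/2}\big]\lesssim\alpha^2v^2e^{C\alpha^2v^2}.
\]
Now apply \eqref{eq:elem}. \qed

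\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:dp}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $v=2L/(n\sigma)$, $R^2=\Tmix$ and $R/v=\Tbar/2$. So the two outer expressions in the theorem are, up to constants, $\alpha v^2+\Gamma^-_\alpha(v,v)$ and $\alpha v^2+\Gamma_\alpha(v,v)$. The lower bounds follow from Theorem~\ref{thm:lb} and Lemma~\ref{lem:sgm}(a).

For the upper bound, let $a=(1+\gamma)\max\{\alpha,2\}\asymp\alpha$. By Theorem~\ref{thm:ub}, it suffices to show that $\Phi(a)\lesssim av^2+\Gamma_a(v,v)$. If $q\geq1/5$, this holds because $s\asymp v$. Otherwise $s\leq1$ and $\lambda>\log5$, so $\ac>4$ and $a\leq(1-\gamma^2)\ac$. The third term of $\Phi(a)$ then vanishes. Lemma~\ref{lem:sgm}(e), with $\gamma^2$ in place of $\gamma$, gives $S_a\lesssim av^2$.
\end{proof}

\paragraph*{Comparison of parameter ranges.}
The bound \eqref{eq:AT} is stated in~\cite[Theorem 3.1]{AT22} for $\sigma>8\sqrt2L/b$ and $\alpha\leq\alpha^*$. The definition of $\alpha^*$ there forces $4\alpha^*s^2\leq\log(1+1/(q(\alpha^*-1)))$. Let $q<1/5$. If $\alpha^*\geq2$, this gives $\alpha^*\leq\lambda/(2s^2)\leq\ac/4$. If $\alpha^*<2$, then $\alpha^*<\ac/2$ because $\ac>4$. So Theorem~\ref{thm:main} applies with $\gamma=1/2$.

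\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Take $\alpha=1+2\log(1/\delta)/\eps\asymp\log(1/\delta)/\eps$. It suffices to show that $\ereg(\alpha)\leq\eps/2$. For large $C$, the hypotheses give $s\leq1$, and also $\alpha s^2\leq\lambda$ when $q<1/5$. So Theorem~\ref{thm:main} applies with $\gamma=1/2$, and
\[
\ereg(\alpha)\lesssim\alpha v^2+\eps_0\log(1+\alpha\eps_0).
\]
The hypotheses also give $\alpha v^2\lesssim\eps/C^2$ and $\eps_0\leq\eps/(C\log(2+\log(1/\delta)))$. In particular, $\alpha\eps_0\lesssim\log(1/\delta)$. Hence $\ereg(\alpha)\lesssim\eps/C$, which is at most $\eps/2$ for large $C$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Abadi16} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.

\bibitem{ABT24} J.~M. Altschuler, J.~Bok, and K.~Talwar. On the privacy of noisy stochastic gradient descent for convex optimization. \emph{SIAM Journal on Computing}, 2024.

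\bibitem{AC23} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.

\bibitem{AT22} J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. \emph{NeurIPS}, 2022. arXiv:2205.13710.

\bibitem{AT23} J.~M. Altschuler and K.~Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. \emph{COLT}, 2023. arXiv:2210.08448.

\bibitem{AD23} S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

\bibitem{BBG18} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.

\bibitem{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

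\bibitem{Bok26} J.~Bok. Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.

\bibitem{BSA24} J.~Bok, W.~Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. \emph{ICML}, 2024. arXiv:2403.00278.

\bibitem{BFG25} M.~Bravo, J.~P. Flores-Mella, and C.~Guzm\'an. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{CL25} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. \emph{ICLR}, 2025. arXiv:2410.01068.

\bibitem{CYS21} R.~Chourasia, J.~Ye, and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. \emph{NeurIPS}, 2021.

\bibitem{DV26} F.~Deng and A.~N. Vidyashankar. Orbit privacy for Markov processes: Curvature, mixing, and adaptive release calibration. arXiv:2612.17871, 2026.

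\bibitem{vEH14} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 2014.

\bibitem{FMTT18} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018. arXiv:1808.06651.

\bibitem{Ham93} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Communications in Analysis and Geometry}, 1993.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{Mir17} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem{MTZ19} I.~Mironov, K.~Talwar, and L.~Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{RS18} D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 2018.

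\bibitem{Ste22} T.~Steinke. Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.

\bibitem{Wang97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probability Theory and Related Fields}, 1997.

\bibitem{WBK19} Y.-X. Wang, B.~Balle, and S.~Kasiviswanathan. Subsampled R\'enyi differential privacy and analytical moments accountant. \emph{AISTATS}, 2019. arXiv:1808.00087.

\bibitem{YS22} J.~Ye and R.~Shokri. Differentially private learning needs hidden state (or much faster convergence). \emph{NeurIPS}, 2022. arXiv:2203.05363.

\end{thebibliography}
}

\end{document}
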